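# Generalized alternating direction method of multipliers: acceleration by over-relaxation under one-sided boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract** Over-relaxation is a standard way to speed up the alternating direction method of multipliers (ADMM). Yet the known last-iterate bounds for general nonsmooth convex problems are best when the relaxation factor $\alpha\in(0,2)$ equals 1. We prove and quantify the acceleration for problems with a saddle point on which one primal or dual sequence stays within a distance $D$ of its optimal value. With $R$ the initial distance to the saddle point, the residual after $k$ iterations is at most $(1+o(1))R/(\alpha k)+\mathcal O(D/\sqrt{\alpha(2-\alpha)k})$. On every such problem, the number of iterations needed for residual $\epsilon$ is proportional to $1/\alpha$, up to arbitrarily small relative changes of count and tolerance and an additive term of order $\|e^0\|/\epsilon+D^2/\epsilon^2$, where $e^0$ is the first residual. If $D\le R$ and $D/\epsilon$ exceeds a logarithmic threshold, the worst-case count is $R/(\alpha\epsilon)+\Theta(D^2/(\alpha(2-\alpha)\epsilon^2))$. If also $D^2\le R\epsilon$, the best factor is $2-\Theta(D/\sqrt{R\epsilon})$. For the linearized method these statements require that the proximal center be relaxed by the same factor. A two-term rate holds without this requirement.

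**Keywords** Convex optimization · Alternating direction method of multipliers · Douglas–Rachford splitting · Over-relaxation · Nonergodic convergence rate

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the two-block convex program

$$\min\{f_1(x)+f_2(y)\mid Ax+By=b\},\tag{1}$$

where $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$, $b\in\mathbb R^n$, and $f_1,f_2$ are closed proper convex functions. Set constraints are included in the domains of $f_1$ and $f_2$. We assume that there is a saddle point $(x^*,y^*,\gamma^*)$, that is,

$$A^T\gamma^*\in\partial f_1(x^*),\qquad B^T\gamma^*\in\partial f_2(y^*),\qquad Ax^*+By^*=b.$$

The ADMM [12,14] solves (1) by treating the two blocks in turn. Eckstein and Bertsekas [10] added a relaxation factor, which gives the generalized ADMM (GADMM). Fang, He, Liu and Yuan [11] studied a linearized version. These methods are cases of

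$$\begin{aligned}
x^{t+1}&\in\operatorname*{argmin}_x\Big\{f_1(x)-x^TA^T\gamma^t+\tfrac\rho2\|Ax+By^t-b\|^2+\tfrac12\|x-\hat x^t\|_G^2\Big\},\\
y^{t+1}&\in\operatorname*{argmin}_y\Big\{f_2(y)-y^TB^T\gamma^t+\tfrac\rho2\|\alpha Ax^{t+1}+(1-\alpha)(b-By^t)+By-b\|^2\Big\},\\
\gamma^{t+1}&=\gamma^t-\rho\big(\alpha Ax^{t+1}+(1-\alpha)(b-By^t)+By^{t+1}-b\big),\\
\hat x^{t+1}&=\hat x^t+\beta(x^{t+1}-\hat x^t),
\end{aligned}\tag{2}$$

where $\rho>0$, $G\succeq0$ and $\alpha,\beta\in(0,2)$. The subproblems are assumed to be solvable. For $G=0$ we obtain the GADMM. Then $\beta$ plays no role, and we set $\beta=\alpha$. The choice $G=\tau I-\rho A^TA$ linearizes the first subproblem. The scheme of [11] has $\beta=1$, whereas $\beta=\alpha$ relaxes the proximal center as well, as in [6,23].

Experience favors $\alpha>1$. The survey [2] reports good results for $\alpha\in[1.5,1.8]$. In [11], $\alpha=1.9$ is faster than $\alpha=1$ in every tabulated experiment, while $\alpha=2$ is observed not to converge.

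The nonergodic theory, which concerns the last iterate, does not explain this gain. Let $e^k$ be the optimality residual and $R$ the initial distance to the saddle point, both defined in Sect. 2. For the GADMM, the contraction argument of [7,16] gives

$$\|e^k\|^2\le\frac{R^2}{\alpha(2-\alpha)(k+1)}.\tag{3}$$

The nonergodic bound of [11] similarly contains the factor $\max\{1,\alpha/(2-\alpha)\}$. The order of (3) cannot be improved in general [5,7,15].

A benefit of over-relaxation has been proved in other settings. These include averaged iterates [7], problems with strong convexity and smoothness [13,18], and the proximal point algorithm for a single function [21,22]. Recently, Liu and Hu [17] obtained sharp last-iterate objective bounds for Douglas–Rachford splitting with one smooth term, a restricted step size and relaxation factors in $[15/16,25/16]$. The limit of the GADMM as $\rho\to\infty$ has been modeled by a differential inclusion in [24].

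This paper treats the last iterate, with a fixed penalty and two nonsmooth functions. Our only additional hypothesis is that one primal or dual sequence stays within a distance $D$ of its optimal value (Assumption 1). This is automatic, for example, if $f_1$ has a bounded domain, or if $B=-I$ and $f_2$ is Lipschitz continuous. For $\beta=\alpha$, the results are as follows.

1. **A two-term rate** (Theorem 1, which also covers $\beta\ne\alpha$). For an explicit $k_0$ depending only on $\alpha$, and all $k>k_0$,
$$\|e^k\|^2\le\frac1{(k-k_0)^2}\Big(\frac{R^2}{\alpha^2}+\frac{28\,kD^2}{\alpha(2-\alpha)}\Big).\tag{4}$$
The initial distance has disappeared from the slow term.

2. **Acceleration on every instance** (Theorem 3). Let $K_\alpha(\epsilon)$ be the first $k$ with $\|e^k\|\le\epsilon$. For all $\alpha,\alpha'\in(0,2)$ and $\eta\in(0,1]$,
$$\alpha K_\alpha((1+\eta)\epsilon)\le(1+\eta)\,\alpha'K_{\alpha'}(\epsilon)+C\Big(\frac{\|e^0\|}\epsilon+\frac{D^2}{\epsilon^2}\Big),\tag{5}$$
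where $C$ depends only on $\alpha,\alpha',\eta$. So whenever the ADMM needs many more than $\|e^0\|/\epsilon+D^2/\epsilon^2$ iterations, relaxation divides the count by essentially $\alpha$.

3. **Worst-case complexity** (Theorem 4 and Corollary 1). If $D\le R$ and $D/\epsilon$ exceeds a logarithmic threshold, the worst-case value of $K_\alpha(\epsilon)$ is
$$\frac R{\alpha\epsilon}+\Theta\Big(\frac{D^2}{\alpha(2-\alpha)\epsilon^2}\Big),\tag{6}$$
with absolute constants. If also $D^2\le R\epsilon$, the best factor is $2-\Theta(D/\sqrt{R\epsilon})$.

These results give a gain when $D^2$ is small compared with $R\epsilon$. They do not assert a gain as $\epsilon\to0$ with the problem and $D>0$ fixed.

Section 2 derives an inequality on which all the upper bounds rest. The three results are proved in Sects. 3, 4 and 5. Section 6 specializes them to statistical learning models, and Sect. 7 concludes.

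## 2 Preliminaries

The $y$-subproblem gives $B^T\gamma^t\in\partial f_2(y^t)$ for $t\ge1$. We assume this for $t=0$ too, which costs at most one preliminary iteration.

A *state* is a triple $(\hat x,y,\gamma)$ with $B^T\gamma\in\partial f_2(y)$, together with a solution $x^+$ of the corresponding $x$-subproblem. To each state we attach the vectors

$$e=\begin{pmatrix}\sqrt\rho\,(Ax^++By-b)\\ G^{1/2}(x^+-\hat x)\end{pmatrix},\quad
p=\begin{pmatrix}\sqrt\rho\,B(y-y^*)\\ G^{1/2}(x^*-\hat x)\end{pmatrix},\quad
q=\begin{pmatrix}(\gamma-\gamma^*)/\sqrt\rho\\ 0\end{pmatrix},\quad z=p+q.$$

These are the variables of the known Douglas–Rachford form of proximal ADMM; see [3,10]. The saddle point defines a state at which all four vectors vanish. With $\tilde A=\begin{pmatrix}\sqrt\rho A\\ G^{1/2}\end{pmatrix}$, every state satisfies

$$e-p=\tilde A(x^+-x^*),\qquad A^T\gamma-\tilde A^Te=A^T\gamma^*+\tilde A^T(q-e)\in\partial f_1(x^+).\tag{7}$$

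Thus $e$ controls the violation of all optimality conditions at $(x^+,y,\gamma)$. Its definition does not involve $\alpha$ or $\beta$, so it can be used to compare different factors.

A superscript $t$ refers to the state $(\hat x^t,y^t,\gamma^t)$ with $x^+=x^{t+1}$. The last two lines of (2) give

$$z^{t+1}=z^t-\Lambda e^t,\qquad\Lambda=\operatorname{diag}(\alpha I_n,\beta I_{n_1}).\tag{8}$$

We let $R$ be an upper bound for $\|z^0\|$ and write

$$N_t=\|z^t\|^2_{\Lambda^{-1}},\qquad r_t=\|e^t\|_\Lambda,\qquad\delta^t=e^{t+1}-e^t,\qquad c=\min\{1,2-\alpha,2-\beta\}.$$

For $\beta=1$, the proof of [11, Lemma 3] shows that $r_t^2$ dominates the nonergodic accuracy measure used there.

Throughout, $h$ denotes one fixed choice among the four vectors $q$, $q-e$, $p$ and $p-e$.

**Assumption 1** (One-sided boundedness) We have $\|h^t\|\le D$ at all iterates of the runs under consideration.

By (7) and the definitions, each condition below implies Assumption 1 for all starting points and all $\alpha,\beta$.

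| Condition | $h$ | $D$ |
|---|---|---|
| $B=\pm I$ and $f_2$ is $L$-Lipschitz | $q$ | $2L/\sqrt\rho$ |
| $\operatorname{dom}f_1$ is bounded | $p-e$ | $\Vert\tilde A\Vert\operatorname{diam}(\operatorname{dom}f_1)$ |
| $G=0$ and $B\operatorname{dom}f_2$ is bounded | $p$ | $\sqrt\rho\operatorname{diam}(B\operatorname{dom}f_2)$ |
| $G=0$, $A=\pm I$ and $f_1$ is $L$-Lipschitz | $q-e$ | $2L/\sqrt\rho$ |

We also attach to each state two gaps,

$$P=f_1(x^+)+f_2(y)-f_1(x^*)-f_2(y^*)-\langle\gamma^*,Ax^++By-b\rangle,\qquad Q=\langle e,z-e\rangle-P.$$

Set $\Psi=P$ if $h\in\{q,q-e\}$, and $\Psi=Q$ if $h\in\{p,p-e\}$. For states $u$ and $v$, define

$$\omega(u,v)=\langle e_u,h_v\rangle-\langle e_v,h_u\rangle.$$

**Lemma 1** *Any two states $u,v$ satisfy*

$$\Psi_u-\Psi_v\le\langle e_u,(z_u-e_u)-(z_v-e_v)\rangle+\omega(u,v).\tag{9}$$

*Proof* The form $\omega$ does not change when $h$ is replaced by $h-e$. It therefore suffices to consider $h=q$ and $h=p$.

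Apply the subgradient inequality at $u$ to $f_1-\langle\gamma^*,A\,\cdot\rangle$ and to $f_2-\langle\gamma^*,B\,\cdot\rangle$. By (7),

$$\begin{aligned}P_u-P_v&\le\langle q_u-e_u,(e_u-p_u)-(e_v-p_v)\rangle+\langle q_u,p_u-p_v\rangle\\&=\langle q_u-e_u,e_u-e_v\rangle+\langle e_u,p_u-p_v\rangle.\end{aligned}$$

Substituting $p=z-q$ gives (9) for $h=q$. We now use that inequality with $u$ and $v$ exchanged:

$$\begin{aligned}Q_u-Q_v&=\langle e_u,z_u-e_u\rangle-\langle e_v,z_v-e_v\rangle+P_v-P_u\\&\le\langle e_u,z_u-e_u\rangle-\langle e_v,p_u-e_u\rangle-\langle e_u,q_v\rangle.\end{aligned}$$

Substituting $q_v=z_v-p_v$ gives (9) for $h=p$. □

Without $\omega$, inequality (9) would say that $e$ is a subgradient of a single convex function at $z-e$, and (8) would be a relaxed proximal point iteration. The term $\omega$ measures the departure from this situation. The point of Lemma 1 is that it can be expressed through the primal side alone or through the dual side alone.

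Taking either state in (9) to be the saddle point gives the first relation below. Adding (9) to its copy with $u,v$ exchanged gives the second:

$$0\le\Psi\le\langle e,z-e\rangle,\qquad\langle e_u-e_v,z_u-z_v\rangle\ge\|e_u-e_v\|^2.\tag{10}$$

## 3 A two-term convergence rate in a nonergodic sense

We begin with the two classical estimates behind (3); compare [11,16].

**Lemma 2** *The iterates of (2) satisfy*

$$N_t-N_{t+1}\ge2\Psi_t+2\|e^t\|^2-r_t^2\ge\tfrac c2r_t^2,\tag{11}$$

$$r_t^2-r_{t+1}^2\ge c\|\delta^t\|^2.\tag{12}$$

*Proof* By (8), $N_t-N_{t+1}=2\langle e^t,z^t\rangle-r_t^2$. Hence (11) follows from (10) and $2I-\Lambda\succeq cI\succeq\frac c2\Lambda$. Also, (10) gives $-\langle\delta^t,\Lambda e^t\rangle\ge\|\delta^t\|^2$, so

$$r_t^2-r_{t+1}^2=-2\langle\delta^t,\Lambda e^t\rangle-\|\delta^t\|_\Lambda^2\ge\|\delta^t\|^2_{2I-\Lambda}\ge c\|\delta^t\|^2.\qquad\square$$

The usual analysis uses (12) only to conclude that $r_t$ is nonincreasing. We shall use its right-hand side to absorb $\omega$. For this purpose, define

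$$\Phi_t=2\Psi_t+2\langle e^t,h^t\rangle+\|e^t\|^2-r_t^2.$$

**Lemma 3** *The iterates of (2) satisfy*

$$-r_t^2-\|h^t\|^2\le\Phi_t\le N_t-N_{t+1}+\|h^t\|^2,\tag{13}$$

$$\Phi_{t+1}-\Phi_t\le-2r_{t+1}^2+2\langle\delta^t,h^t+h^{t+1}\rangle+\|\delta^t\|^2.\tag{14}$$

*Proof* The bounds (13) follow from $2|\langle e^t,h^t\rangle|\le\|e^t\|^2+\|h^t\|^2$, from $\Psi_t\ge0$, and from (11).

Put $S=\Lambda-I$. By (8) and (9),

$$\Psi_{t+1}-\Psi_t\le-r_{t+1}^2+\langle e^{t+1},S\delta^t\rangle+\langle e^{t+1},h^t\rangle-\langle e^t,h^{t+1}\rangle.$$

We multiply by 2 and insert the identities

$$2\langle e^{t+1},S\delta^t\rangle=\langle e^{t+1},Se^{t+1}\rangle-\langle e^t,Se^t\rangle+\langle\delta^t,S\delta^t\rangle,$$

$$\langle e^{t+1},h^t\rangle-\langle e^t,h^{t+1}\rangle=\langle\delta^t,h^t+h^{t+1}\rangle-\langle e^{t+1},h^{t+1}\rangle+\langle e^t,h^t\rangle.$$

Since $\langle e^t,Se^t\rangle=r_t^2-\|e^t\|^2$ and $S\preceq I$, this gives (14). □

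For the gradient flow of a convex function, one weights the gap by $t$ and the squared speed by $t^2$ [4]. Here the last term of (14) requires a slower start when $c$ is small. Define

$$a_1=0,\qquad a_2=c^2/4,\qquad a_{t+1}=a_t+\min\{1,ca_t\}\quad(t\ge2),$$

$$m_1=c/2,\qquad m_{t+1}=m_t+2a_{t+1},\qquad k_0=\frac{4+3\log_2(1/c)}c.$$

**Lemma 4** *For all $t\ge1$,*

$$2a_{t+1}\le cm_t,\qquad a_t^2\le m_t-a_t,\qquad a_{t+1}^2\le\tfrac32m_t,\qquad t-k_0\le a_t\le t.$$

*Proof* The first inequality is an equality at $t=1$. It propagates because $2a_{t+2}\le2a_{t+1}+2ca_{t+1}\le cm_{t+1}$.

Since $0\le a_{t+1}-a_t\le1$, we have $a_t\le t$. Moreover, $m_t-a_t$ increases at each step by $a_{t+1}+a_t\ge a_{t+1}^2-a_t^2$. This proves the second inequality. The third follows from $a_{t+1}^2\le m_t+a_{t+1}$ and the first.

Let $t_0\ge3$ be the first index with $ca_{t_0}\ge1$. Then $a_t=\frac{c^2}4(1+c)^{t-2}$ for $2\le t\le t_0$. From $ca_{t_0-1}<1$ and $1+c\ge2^c$ we get $t_0-3<(2+3\log_2(1/c))/c$, so $t_0-1\le k_0$. For $t\ge t_0$ we have $a_t\ge1+t-t_0\ge t-k_0$. For $t<t_0$ we have $t-k_0\le0$. □

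**Theorem 1** *Let $\alpha,\beta\in(0,2)$ and $G\succeq0$. For each of the four choices of $h$ and every $k>k_0$, the iterates of (2) satisfy*

$$(k-k_0)^2r_k^2\le N_0+k\|h^k\|^2+\frac{13}c\sum_{t=1}^k\|h^t\|^2.\tag{15}$$

*Under Assumption 1,*

$$r_k^2\le\frac{N_0+14\,kD^2/c}{(k-k_0)^2}.\tag{16}$$

*If in addition $\beta=\alpha$, then (4) holds.*

*Proof* Let $E_t=N_t+a_t\Phi_t+m_tr_t^2$. Lemma 2 gives $E_1\le N_0$. For $t\ge1$,

$$\begin{aligned}E_{t+1}-E_t={}&\big[N_{t+1}-N_t+(a_{t+1}-a_t)\Phi_t\big]\\&+\big[a_{t+1}(\Phi_{t+1}-\Phi_t+2r_{t+1}^2)+m_t(r_{t+1}^2-r_t^2)\big].\end{aligned}$$

The upper bound in (13) is nonnegative and $0\le a_{t+1}-a_t\le1$. Hence the first bracket is at most $\|h^t\|^2$. By (12), (14) and Lemma 4, the second is at most

$$2a_{t+1}\langle\delta^t,h^t+h^{t+1}\rangle-\frac{cm_t}2\|\delta^t\|^2\le\frac{2a_{t+1}^2}{cm_t}\|h^t+h^{t+1}\|^2\le\frac6c\big(\|h^t\|^2+\|h^{t+1}\|^2\big).$$

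Summation gives $E_k\le N_0+\frac{13}c\sum_{t=1}^k\|h^t\|^2$. On the other hand, (13) and Lemma 4 give

$$E_k\ge(m_k-a_k)r_k^2-a_k\|h^k\|^2\ge(k-k_0)^2r_k^2-k\|h^k\|^2.$$

This proves (15), and (16) follows. For $\beta=\alpha$ we have $r_k^2=\alpha\|e^k\|^2$, $N_0\le R^2/\alpha$ and $c\ge(2-\alpha)/2$, which gives (4). □

*Remark 1* Consider the scheme of [11], where $\beta=1$. Let $R_1,R_2$ be the norms of the two blocks of $z^0$. Then (16) yields

$$\rho\|Ax^{k+1}+By^k-b\|^2\le\frac1{(k-k_0)^2}\Big(\frac{R_1^2}{\alpha^2}+\frac{R_2^2}\alpha+\frac{14\,kD^2}{\alpha c}\Big).$$

For $\alpha>1$ and $k\gg k_0$, the contribution of the initial distance to this bound on the constraint violation is reduced by a factor between $\sqrt\alpha$ and $\alpha$.

*Remark 2* The objective error also has a two-term rate. Indeed, $0\le P_k\le\sqrt{N_0}\,r_k$ by (10) and (11), so

$$|f_1(x^{k+1})+f_2(y^k)-f_1(x^*)-f_2(y^*)|\le\big(\sqrt{N_0}+\|\gamma^*\|/\sqrt{\alpha\rho}\big)\,r_k.$$

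## 4 Acceleration on every instance

A better upper bound does not show that one method is faster than another on a given problem. In this section we compare two runs directly.

Both runs use the same problem, $\rho$, $G$ and initial state. The first has both relaxation factors equal to $\alpha$. The second, marked by a prime, has both equal to $\alpha'$. Assumption 1 is in force for both runs, with the same choice of $h$. The letter $C$ denotes constants that depend only on $\alpha$ and $\alpha'$, and in Theorem 3 also on $\eta$.

By (12), in each run $\|e^t\|$ is nonincreasing and

$$\sum_{t\ge i}\|\delta^t\|^2\le C\|e^i\|^2\qquad(i\ge0).\tag{17}$$

Our first lemma shows that a residual which remains large forces the iterates to travel a long way.

**Lemma 5** *For $0\le i<j$,*

$$\alpha(j-i)\|e^j\|^2\le\|e^i\|\Big(\|z^i-z^j\|+CD\sqrt{j-i}+C\|e^i\|\Big).$$

*Proof* Sum (14) over $t=i,\dots,j-1$. By (17) and the Cauchy–Schwarz inequality,

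$$2\alpha(j-i)\|e^j\|^2\le\Phi_i-\Phi_j+CD\sqrt{j-i}\,\|e^i\|+C\|e^i\|^2.$$

The definition of $\Phi$ gives $\Phi_i-\Phi_j\le2(\Psi_i-\Psi_j)+4D\|e^i\|+\|e^i\|^2$. Since $\langle e^i,e^i-e^j\rangle\ge0$, Lemma 1 gives $\Psi_i-\Psi_j\le\|e^i\|(\|z^i-z^j\|+2D)$. Combining the three inequalities proves the lemma. □

Next we show that, up to a controlled error, relaxation changes only the speed along the path. Let $Z_\alpha(s)$, $s\ge0$, be the piecewise linear curve with $Z_\alpha(\alpha t)=z^t$. Define $Z_{\alpha'}$ in the same way from the second run. The proof adapts the error analysis of the implicit Euler method for gradient flows [19,20]. The additional work is to control $\omega$.

**Theorem 2** *In the setting of this section, for every $T\ge0$,*

$$\|Z_\alpha(T)-Z_{\alpha'}(T)\|^2\le C\|e^0\|\big(\|e^0\|+D\sqrt{T+1}\big).\tag{18}$$

*Proof* Put $M=\Psi+\frac12\|e\|^2$, and represent a state by the tuple $(z,e,h,M)$. On such tuples, $\omega$ is an antisymmetric bilinear form. Define

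$$\Gamma(v;u)=M_v-M_u-\langle e_u,z_v-z_u\rangle+\omega(u,v).$$

For states $u,v$, Lemma 1 says that $\Gamma(v;u)\ge\frac12\|e_u-e_v\|^2\ge0$. The function $\Gamma(\cdot\,;u)$ is affine, so it is also nonnegative at convex combinations of states. Moreover,

$$\Gamma(u;u)=0,\qquad\Gamma(v;u)+\Gamma(u;v)=\langle e_u-e_v,z_u-z_v\rangle.\tag{19}$$

Let $u^t$ be the states of the first run. For $s=\alpha(t+\theta)$ with $0\le\theta<1$, put

$$u(s)=u^t,\qquad\bar u(s)=(1-\theta)u^t+\theta u^{t+1}.$$

Define $v(s)$ and $\bar v(s)$ likewise from the second run, using $\alpha'$. The $z$-components of $\bar u$ and $\bar v$ are $Z_\alpha$ and $Z_{\alpha'}$, whose derivatives are $-e_u$ and $-e_v$. Expanding the definition of $\Gamma$, we find for almost all $s$ that

$$\begin{aligned}\frac12\frac d{ds}\|Z_\alpha-Z_{\alpha'}\|^2&=\Gamma(\bar u;u)-\Gamma(\bar v;u)+\Gamma(\bar v;v)-\Gamma(\bar u;v)-\omega(u-v,\bar u-\bar v)\\&\le\Gamma(\bar u;u)+\Gamma(\bar v;v)-\omega(u-v,g),\end{aligned}\tag{20}$$

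where $g=(\bar u-u)-(\bar v-v)$. In the last term we used $\omega(u-v,u-v)=0$.

We first integrate the $\Gamma$ terms. By (8) and (19),

$$0\le\Gamma(\bar u;u)=\theta\,\Gamma(u^{t+1};u^t)\le-\alpha\langle\delta^t,e^t\rangle=\frac\alpha2\big(\|e^t\|^2-\|e^{t+1}\|^2+\|\delta^t\|^2\big).$$

By (17), its integral over $[0,\infty)$ is at most $C\|e^0\|^2$. The same holds for $\Gamma(\bar v;v)$.

It remains to integrate

$$\omega(u-v,g)=\langle e_u-e_v,h_g\rangle-\langle e_g,h_u-h_v\rangle.$$

By (17) and the Cauchy–Schwarz inequality,

$$V:=\sum_{\alpha t\le T}\|\delta^t\|+\sum_{\alpha't\le T}\|\delta'^{\,t}\|\le C\|e^0\|\sqrt{T+1}.$$

We have $\int_0^T\|e_g\|\,ds\le V$ and $\|h_u-h_v\|\le2D$. So the second product contributes at most $2DV$ in absolute value.

For the first product, let $W(s)=\int_0^sh_g$. At $s=\alpha(t+\theta)$,

$$\int_0^s(h_{\bar u}-h_u)=\frac\alpha2\big[(1-\theta^2)h^t+\theta^2h^{t+1}-h^0\big],$$

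which has norm at most $2D$. The second run gives the same bound, so $\|W\|\le4D$. The step function $e_u-e_v$ vanishes at $s=0$ and has total variation at most $V$ on $[0,T]$. Integration by parts therefore gives

$$\Big|\int_0^T\langle e_u-e_v,h_g\rangle\,ds\Big|\le8DV.$$

Integrating (20) now yields $\frac12\|Z_\alpha(T)-Z_{\alpha'}(T)\|^2\le C\|e^0\|^2+10DV$, which proves (18). □

Recall that $K_\alpha(\epsilon)=\min\{k:\|e^k\|\le\epsilon\}$. This number is finite by (11).

**Theorem 3** *In the setting of this section, for all $\epsilon>0$ and $\eta\in(0,1]$,*

$$\alpha K_\alpha((1+\eta)\epsilon)\le(1+\eta)\,\alpha'K_{\alpha'}(\epsilon)+C\Big(\frac{\|e^0\|}\epsilon+\frac{D^2}{\epsilon^2}\Big),$$

*where $C$ depends only on $\alpha$, $\alpha'$ and $\eta$.*

*Proof* Put

$$K=K_\alpha((1+\eta)\epsilon),\qquad T=\alpha K,\qquad T'=\alpha'K_{\alpha'}(\epsilon),\qquad J=\frac{\|e^0\|}\epsilon+\frac{D^2}{\epsilon^2}.$$

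We may assume $K\ge1$, and then $J\ge1$. Let $\Delta=\max_{s\le T}\|Z_\alpha(s)-Z_{\alpha'}(s)\|$. Since $\|e^0\|/\epsilon\le J$ and $D/\epsilon\le J^{1/2}$, Theorem 2 gives

$$\Delta/\epsilon\le C\big(J+J^{3/4}(T+1)^{1/4}\big).\tag{21}$$

After time $T'$, the curve $Z_{\alpha'}$ has speed at most $\epsilon$. With $t_1=\lceil T'/\alpha\rceil$, it follows that

$$\|z^i-z^j\|\le\alpha(j-i)\epsilon+2\Delta\qquad(t_1\le i\le j\le K).\tag{22}$$

Let $\lambda=(1+\eta)^{1/3}$. Every $t<K$ satisfies $\|e^t\|>\lambda^3\epsilon$. We partition the indices $t_1\le t<K$ into the sets

$$I_l=\{t:\ t_1\le t<K,\ \ \lambda^l\epsilon<\|e^t\|\le\lambda^{l+1}\epsilon\},\qquad l\ge3.$$

By monotonicity, each nonempty $I_l$ is an interval $\{i,\dots,j\}$. Write $\mu=\|e^i\|$. Then $\|e^j\|\ge\mu/\lambda$ and $\epsilon\le\mu/\lambda^3$. If $i<j$, Lemma 5 and (22) give

$$\alpha(j-i)(\lambda^{-2}-\lambda^{-3})\mu\le2\Delta+CD\sqrt{j-i}+C\mu.$$

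We solve this quadratic inequality in $\sqrt{j-i}$ and use $\lambda^l\epsilon<\mu\le\|e^0\|$. The result, which also holds for $i=j$, is

$$|I_l|\le C\Big(\frac\Delta\mu+\frac{D^2}{\mu^2}+1\Big)\le C\lambda^{-l}\Big(\frac\Delta\epsilon+J\Big).$$

Summing over $l$ gives $K\le t_1+C(\Delta/\epsilon+J)$. By (21) and Young's inequality,

$$T\le T'+CJ+CJ^{3/4}(T+1)^{1/4}\le T'+\frac\eta{1+\eta}T+CJ.$$

Rearranging completes the proof. □

*Remark 3* The roles of $\alpha$ and $\alpha'$ can be exchanged. Hence Theorem 3 also limits the gain: up to the same errors, relaxation saves no more than the factor $\alpha$.

*Remark 4* The term $\|e^0\|/\epsilon$ is needed. In one dimension, take $\rho=1$, $G=0$, $B=-A=1$, $b=0$ and $f_2=0$, so that $D=0$. Let $f_1(x)=3\epsilon x$ on $[0,\infty)$ and $+\infty$ elsewhere. From $z^0=-R$ we get $e^0=-R$ and $z^1=(\alpha-1)R$. For $\alpha=1$ this is the solution. For $\alpha>1$, the residual equals $3\epsilon$ as long as $z^t\ge3\epsilon$, which lasts for order $R/\epsilon$ iterations.

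*Remark 5* When $G\neq0$, the theorem fails if $\beta$ is kept at 1. Take $A=0$, $B=G=1$, $b=0$, $f_2=0$, $y^0=\gamma^0=0$ and $f_1(x)=3\epsilon|x|$. Then $D=0$ and $\|e^0\|\le3\epsilon$. The iterates do not depend on $\alpha$, and the iteration count grows without bound with $|\hat x^0|$.

## 5 Worst-case complexity and the best relaxation factor

In this section $\beta=\alpha$, and we write $\nu=\alpha(2-\alpha)$. We show that both terms of (4) occur together. The example combines a scalar proximal iteration with the iteration for two lines. Both components are familiar; see [21,22] for the first, [1,7] for the second, and [5] for a related lower bound.

**Lemma 6** *Let $0<D\le R$, $\alpha\in(0,2)$ and $k\ge0$. There is an instance in $\mathbb R^3$ with $G=0$ and $\|z^0\|=R$ that satisfies Assumption 1 and*

$$\|e^k\|^2\ge\frac{R^2-D^2}{(\alpha k+1)^2}+\frac{D^2}{4(\nu k+1)}.\tag{23}$$

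*With $\rho=1$, one can choose $f_2$ either to be $D$-Lipschitz or to have its domain in a ball of radius $D$.*

*Proof* Take $\rho=1$, $B=-A=I$ and $b=0$. Other penalties are obtained by dividing $A$ and $B$ by $\sqrt\rho$. Put

$$\sigma^2=\frac1{2(\nu k+1)},\qquad\ell=\frac{\sqrt{R^2-D^2}}{\alpha k+1}.$$

Let $U\subset\mathbb R^2$ be the line spanned by $(\sqrt{1-\sigma^2},\sigma)$, and let $\iota_U$ be its indicator function. Set

$$f_1(x)=\iota_U(x_1,x_2)+\ell|x_3|,\qquad f_2(y)=D|y_2|.$$

The origin is a saddle point, and $\|q\|\le D$ at every state. Start from $y^0=(D,0,\sqrt{R^2-D^2})$ and $\gamma^0=0$. The iteration reads

$$y^t=\operatorname{prox}_{f_2}(z^t),\qquad e^t=y^t-\operatorname{prox}_{f_1}(2y^t-z^t),\qquad z^{t+1}=z^t-\alpha e^t.$$

In the third coordinate, induction gives $z_3^t=(\alpha(k-t)+1)\ell$ and $e_3^t=\ell$ for $t\le k$.

Let $w=(z_1,z_2)$ and $d=(e_1,e_2)$. If $\|w\|\le D$, then $(y_1,y_2)=(z_1,0)$ and

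$$d=\sigma\big(\sigma z_1+\sqrt{1-\sigma^2}\,z_2,\ -\sqrt{1-\sigma^2}\,z_1+\sigma z_2\big).$$

Consequently,

$$\|d\|^2=\langle d,w\rangle=\sigma^2\|w\|^2,\qquad\|w-\alpha d\|^2=(1-\nu\sigma^2)\|w\|^2.\tag{24}$$

In particular, $\|w^t\|\le D$ for all $t$. By Bernoulli's inequality,

$$\|d^k\|^2=\sigma^2D^2(1-\nu\sigma^2)^k\ge\sigma^2D^2/2.$$

This proves (23).

For the bounded version we use the self-duality of Douglas–Rachford splitting [9]. Replace $(f_1,f_2)$ by $(f_1^*(-\,\cdot),f_2^*)$, and exchange $y^0$ and $\gamma^0$. By Moreau's identity, $z^t$ and $e^t$ are unchanged, while $p^t$ and $q^t$ are exchanged. The new second function has domain $\{0\}\times[-D,D]\times\{0\}$. □

Let $\bar K_\alpha$ be the supremum of $K_\alpha(\epsilon)$ over all runs of (2), on any problem and with any $G\succeq0$, that satisfy $\beta=\alpha$, $\|z^0\|\le R$ and Assumption 1. Put

$$\xi=R/\epsilon,\qquad\zeta=D^2/\epsilon^2.$$

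**Theorem 4** *Let $3\epsilon\le D\le R$. For every $\alpha\in(0,2)$,*

$$\frac{\xi-\sqrt\zeta-1}\alpha+\frac\zeta{16\nu}\le\bar K_\alpha\le\frac\xi\alpha+\frac{42\,\zeta}\nu+2k_0.\tag{25}$$

*The upper bound holds for all $D\ge0$. If in addition $\zeta\ge\max\{65^2,\log_2(1/c)\}$, then*

$$\frac\zeta{32\nu}\le\bar K_\alpha-\frac\xi\alpha\le\frac{74\,\zeta}\nu,\tag{26}$$

*which is (6). For the lower bound in (26), the additional condition $\zeta\ge65^2$ suffices.*

*Proof* Put $F=28\zeta/\nu$ and $j=k-k_0$. By (4), $\|e^k\|\le\epsilon$ if $j>0$ and $j(j-F)\ge\xi^2/\alpha^2+Fk_0$. This holds once $j\ge F+\xi/\alpha+(F+k_0)/2$. Rounding $k$ up and using $k_0\ge4$ gives the upper bound in (25).

For the lower bound, take any integer $k\ge0$ with

$$\kappa:=\alpha k+1<\xi-\sqrt\zeta+\frac\zeta{16(2-\alpha)},$$

and consider the instance of Lemma 6. Note that $\nu k+1\le(2-\alpha)\kappa+1$. If $(2-\alpha)\kappa\le1$, then (23) gives $\|e^k\|^2/\epsilon^2\ge\zeta/8>1$. Otherwise, we use $\sqrt{R^2-D^2}\ge R-D$ and $a^2\ge2a-1$ to get

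$$\frac{\|e^k\|^2}{\epsilon^2}\ge\frac{2(\xi-\sqrt\zeta)}\kappa-1+\frac\zeta{8(2-\alpha)\kappa}>1.$$

The residual is nonincreasing, so $\bar K_\alpha>k$ in both cases. This proves (25).

If $\zeta\ge65^2$, then $\sqrt\zeta+1\le\zeta/64\le\zeta/(32(2-\alpha))$, which gives the lower bound in (26). If also $\zeta\ge\log_2(1/c)$, then $k_0\le4\zeta/c\le16\zeta/\nu$, which gives the upper bound. □

For fixed $\alpha$, (25) shows that $\bar K_\alpha/\bar K_1\to1/\alpha$ when $\zeta/\xi\to0$ with $\zeta\ge9$. For fixed $R$, $D$ and $\epsilon$ as in the theorem, it shows that $\bar K_\alpha\to\infty$ as $\alpha\to2$. The best factor balances these two effects.

**Corollary 1** *Suppose that $\max\{65^2,\log_2\xi\}\le\zeta\le\xi$. Then*

$$\frac\xi2+\frac{\sqrt{\xi\zeta}}8\le\min_{0<\alpha<2}\bar K_\alpha\le\frac\xi2+46\sqrt{\xi\zeta}.$$

*The upper bound is achieved by $\alpha=2-D/\sqrt{R\epsilon}$. Every minimizer satisfies $2-\alpha=\Theta(D/\sqrt{R\epsilon})$, with absolute constants.*

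*Proof* The lower bound in (26) gives, for every $\alpha$,

$$\bar K_\alpha-\frac\xi2\ge\frac{(2-\alpha)\xi}4+\frac\zeta{64(2-\alpha)}\ge\frac{\sqrt{\xi\zeta}}8.\tag{27}$$

Now choose $2-\alpha=\sqrt{\zeta/\xi}$. Then $\alpha\ge1$, $c=2-\alpha$ and $2k_0\le(8+3\log_2\xi)/c\le3.5\,\zeta/c$. By (25),

$$\bar K_\alpha-\frac\xi2\le\frac{c\,\xi}2+\frac{45.5\,\zeta}c=46\sqrt{\xi\zeta}.$$

A minimizer exists because $\bar K_\alpha$ is integer valued. At a minimizer, each of the two middle terms in (27) is at most $46\sqrt{\xi\zeta}$. This bounds $2-\alpha$ from both sides. □

*Remark 6* Monotonicity of $\partial f_1$ and $\partial f_2$ alone cannot give Theorem 1. In the plane, take $f_2=0$ and replace $\partial f_1$ by a skew-symmetric linear map of norm $\sigma/\sqrt{1-\sigma^2}$, with $\rho,A,B,b,G,\sigma$ as in Lemma 6. Then $q^t=0$, so $D=0$. Nevertheless (24) holds for $(e,z)$, and $\|z^0\|=R$ gives $\|e^k\|^2\ge R^2/(4(\nu k+1))$. The function values in Lemma 1 are therefore essential.

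## 6 Consequences for statistical learning models

### 6.1 A Lipschitz loss or penalty

Consider $\min_x f_1(x)+f_2(Ax)$, where $f_2$ is $L$-Lipschitz. Examples are the generalized lasso, total variation denoising, and regularized quantile regression and support vector machines.

Take $B=-I$, $b=0$, $\beta=\alpha$ and $G=\tau I-\rho A^TA$ with $\tau\ge\rho\|A\|^2$. Start from $y^0=A\hat x^0$ and $-\gamma^0\in\partial f_2(y^0)$. Then $\|p^0\|=\sqrt\tau\,\|\hat x^0-x^*\|$ and $D=2L/\sqrt\rho$. Theorem 4 gives

$$K_\alpha(\epsilon)\le\frac{\sqrt\tau\,\|\hat x^0-x^*\|+2L/\sqrt\rho}{\alpha\epsilon}+\frac{168\,L^2}{\alpha(2-\alpha)\rho\,\epsilon^2}+2k_0.$$

The bound obtained from (3) is quadratic in $\sqrt\tau\,\|\hat x^0-x^*\|/\epsilon$. The new bound is linear in this quantity, and its $\epsilon^{-2}$ term does not depend on $A$, $\tau$ or the starting point.

### 6.2 The Dantzig selector and sparse discriminant analysis

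In the formulations of these two models in [11], $B=-I$ and $f_2$ is the indicator function of a box $\{y\in\mathbb R^n:\|y\|_\infty\le\lambda\}$. For the GADMM, where $G=0$, Assumption 1 holds with $D=2\lambda\sqrt{\rho n}$. Theorems 1–3 and the upper bound in (25) therefore apply, whatever the size of the multipliers.

For the linearized versions tested in [11], the box alone does not provide the bound in Assumption 1. Inequality (15) still holds there, in terms of the sizes $\|h^t\|$ along the run.

## 7 Conclusion

When one primal or dual sequence of the generalized ADMM stays within a distance $D$ of its optimal value, the iteration count has two parts. One is the cost of traveling toward the solution, which relaxation divides by $\alpha$. The other is the cost of damping an oscillation of amplitude $D$, which in the worst case has order $D^2/(\alpha(2-\alpha)\epsilon^2)$. We have proved the first effect on every instance, up to the errors in (5), and both effects in the worst case, under the conditions of Theorem 4.

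This accounts for a gain that increases with $\alpha$ and is lost close to $\alpha=2$. For linearized schemes, the full gain is guaranteed only if the proximal center is relaxed too. The constant in the second term of (6) has not been optimized, and its exact value remains open.
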